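\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}

\title{An elementary proof of pointwise efficiency\\
in nonparametric autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the theorems of Arkoun and
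Pergamenchtchikov on the minimax rate and the sharp constant for estimating
a time-varying autoregression coefficient at a point. The lower bounds come
from an exactly Gaussian posterior, and the upper bounds from one formula
for the risk. We also correct the sharp lower bound at regularity $\beta=1$.
\end{abstract}

\noindent{\bf AMS (2020) Subject Classification:}
primary 62G08, 62M10; secondary 62G20.

\section{Introduction}

Let the observations $y_1,\dots,y_n$ be generated by
\begin{equation}\label{model}
y_k=S(x_k)\,y_{k-1}+\xi_k,\qquad x_k=k/n,
\end{equation}
from a fixed initial value $y_0$ and i.i.d.\ innovations $\xi_k$ of mean
zero and variance one. Neither the function $S$ nor the law of the
innovations is known. The quantity of interest is $S(z_0)$ for a given
$z_0\in(0,1)$.

Fix a regularity $1\le\beta<2$ and put
\[
h=n^{-1/(2\beta+1)},\qquad
\varphi_n=n^{\beta/(2\beta+1)}=\sqrt{nh}=h^{-\beta},\qquad
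u_k=\frac{x_k-z_0}{h}.
\]
Arkoun and Pergamenchtchikov \cite{AP08} studied the estimator
\begin{equation}\label{est}
\wh S_n=\frac{\one_{\{A_n\ge\kappa_n nh\}}}{A_n}
\sum_{k=1}^n Q(u_k)\,y_{k-1}y_k,
\qquad A_n=\sum_{k=1}^nQ(u_k)\,y_{k-1}^2,
\end{equation}
which is understood to be $0$ when $A_n<\kappa_nnh$. We require
\begin{equation}\label{kappa}
\kappa_n>0,\qquad \kappa_n\to0,\qquad h/\kappa_n\to0,
\end{equation}
and we take a kernel $Q$ of bounded variation, vanishing outside $[-1,1]$,
with
\begin{equation}\label{kernel}
\int Q(u)\,du>0,\qquad \int u\,Q(u)\,du=0.
\end{equation}
These assumptions cover the setting of \cite{AP08}. There
$h/\kappa_n^2\to0$, and the regularity of $Q$ enters implicitly through a
lemma on functions that are smooth on $[-1,1]$ and zero elsewhere.

The results of \cite{AP08} are that \eqref{est} has the optimal rate
$\varphi_n$ on local H\"older classes, and that with the indicator kernel it
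has the optimal constant on weak H\"older classes of the kind introduced in
\cite{GP}. The lower bounds there rest on local asymptotic normality and the
minimax theory of \cite{IH}. The sharp upper bound combines a uniform
martingale central limit theorem, Burkholder's inequality, inverse moments
of $A_n$ and uniform integrability. The later paper \cite{AP13} obtains the
lower bound in the same way and attains it by a sequential procedure.
Recursive estimators under quadratic risk are treated in \cite{Be,MPR}.

Our proof rests on three observations.
\begin{itemize}
\item With Gaussian noise, the log-likelihood of a linear family of
coefficients is exactly quadratic. A Gaussian prior and Jensen's inequality
therefore reduce both lower bounds to an upper bound on $\E y_k^2$. No limit
theorem is needed.
\item The covariances of the $y_k^2$ obey a one-step recursion, which
controls every weighted sum of squares that occurs.
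\item One application of the Cauchy--Schwarz inequality removes the random
denominator of \eqref{est} in $L^1$. Inverse moments, Burkholder's
inequality and uniform integrability then play no part.
\end{itemize}
What remains is the first absolute moment of a martingale, which we compute
directly. None of the cited works is needed in the proofs.

The tools have clear precedents. A wide Gaussian prior is the classical
limiting Bayes argument \cite[Chapter~5]{LC}, and a truncated one is used for
linear dynamical systems under quadratic loss in \cite[Section~7.2]{WSJ}.
The van Trees inequality also avoids local asymptotic normality, for
quadratic loss \cite{GL} and for powers greater than one \cite{Yo}, whereas
our loss is the absolute error. The splitting of the numerator into a
martingale and a bias is that of \cite{AP08}, and Lemma~\ref{squares} is a
counterpart of their Lemma~A.2 with a different proof. Lemma~\ref{normal}
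is a variant of the usual characteristic function proof of the martingale
central limit theorem \cite{Br,HH}; see \cite{Ou,Ro} for related
quantitative results.

Section~2 states the theorems. Sections~3 and~4 prove the lower and the
upper bounds, and the Appendix supplies the two lemmas.

\section{Main results}

Fix $\sigma^*\ge3$ and $0<\e<1$. Let $\cP$ be the set of probability
densities with mean $0$, variance $1$ and fourth moment at most $\sigma^*$.
It contains the standard normal density $p_0$. An estimator $\wt S_n$ is any
measurable function of the observations, and its risk is
\[
\cR_n(\wt S_n,S)=\sup_{p\in\cP}\E_{S,p}|\wt S_n-S(z_0)|,
\]
where $p$ is the density of $\xi_k$. With $\|\cdot\|$ the supremum norm on
$[0,1]$, let
\[
\Theta_K=\{S\in C^1[0,1]:\ \|S\|\le1-\e,\ \|\dot S\|\le K\}.
\]
The \emph{stable local H\"older class} is
\[
\cH_K=\{S\in\Theta_K:\ |\dot S(x)-\dot S(z_0)|\le K|x-z_0|^{\beta-1}
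\text{ for all }x\ne z_0\}.
\]
The theorems are numbered as in \cite{AP08}. The first two identify the
rate.

\begin{theorem}\label{T1}
For every $K>0$,
\[
\liminf_{n\to\infty}\ \inf_{\wt S_n}\ \sup_{S\in\cH_K}
\varphi_n\cR_n(\wt S_n,S)>0.
\]
\end{theorem}

\begin{theorem}\label{T2}
Under \eqref{kappa} and \eqref{kernel}, for every $K>0$,
\[
\limsup_{n\to\infty}\ \sup_{S\in\cH_K}\varphi_n\cR_n(\wh S_n,S)<\infty.
\]
\end{theorem}

The other two identify the constant. For $\delta>0$ the \emph{weak stable
local H\"older class} is
\[
\cU_{\delta,n}=\{S\in\Theta_{1/\delta}:\ |\Omega_h(S)|\le\delta h^\beta\},
\quad
\Omega_h(S)=\int_{-1}^1\big(S(z_0+hu)-S(z_0)\big)\,du.
\]
Write $\tau(S)=1-S^2(z_0)$, which lies in $[\e,1]$, and let
$\eta\sim\cN(0,1/2)$, so that $\E|\eta|=1/\sqrt\pi$. Put
\[
r(\delta)=\liminf_{n\to\infty}\ \inf_{\wt S_n}\ \sup_{S\in\cU_{\delta,n}}
\tau^{-1/2}(S)\,\varphi_n\cR_n(\wt S_n,S).
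\]

\begin{theorem}\label{T3}
If $1<\beta<2$, then $r(\delta)\ge\E|\eta|$ for every $\delta>0$.
If $\beta=1$, then $\liminf_{\delta\to0}r(\delta)\ge\E|\eta|$.
\end{theorem}

\begin{theorem}\label{T4}
Under \eqref{kappa}, with $Q=\one_{[-1,1]}$,
\[
\limsup_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{S\in\cU_{\delta,n}}
\tau^{-1/2}(S)\,\varphi_n\cR_n(\wh S_n,S)\le\E|\eta|.
\]
\end{theorem}

Thus for every $1\le\beta<2$ we have $r(\delta)\to1/\sqrt\pi$ as
$\delta\to0$, and the indicator kernel attains this constant.

\begin{remark}\label{endpoint}
In \cite{AP08} the inequality $r(\delta)\ge\E|\eta|$ is stated for every
$\delta>0$ also when $\beta=1$. That case is false: for $\beta=1$ one has
$r(\delta)<\E|\eta|$ for all sufficiently small $\delta$, as we show in
Section~\ref{sec:endpoint}. So the limit in Theorem~\ref{T3} cannot be
removed.
\end{remark}

\section{Lower bounds}

One family of coefficients serves for both theorems. Given $\nu>0$, choose a
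$C^1$ function $V:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes
outside $[-1-\nu,1+\nu]$, and has $|\dot V|\le2/\nu$. For instance, take
$V(u)=\cos^2(\pi(|u|-1)/(2\nu))$ for $1\le|u|\le1+\nu$. Set
\[
S_\theta(x)=\frac{\theta}{\varphi_n}\,V\Big(\frac{x-z_0}{h}\Big),
\qquad\theta\in\mathbb R,
\]
and write $\E_\theta=\E_{S_\theta,p_0}$. For $|\theta|\le B$,
\begin{equation}\label{family}
\|S_\theta\|\le\frac B{\varphi_n},\qquad
\|\dot S_\theta\|\le\frac{2B}{\nu}\,h^{\beta-1},\qquad
\dot S_\theta(x)=0\ \text{ if }|x-z_0|\le h.
\end{equation}

\begin{proposition}\label{lower}
For all $B>1$ and $\nu>0$,
\[
\liminf_{n\to\infty}\ \inf_{\wt S_n}\ \sup_{|\theta|\le B}
\varphi_n\E_\theta|\wt S_n-S_\theta(z_0)|\ge L(B,\nu),
\]
where
\[
L(B,\nu)=\sqrt{\frac2\pi}\,\frac{1-1/B}{\sqrt{2+2\nu+1/B}}-\frac6B.
\]
\end{proposition}

\begin{proof}
Let $v_k=V(u_k)y_{k-1}/\varphi_n$ and $J=\sum_{k=1}^nv_k^2$. Take $n$ so
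large that $\rho=B^2/\varphi_n^2<1$. For $|\theta|\le B$ we have
$\E_\theta y_k^2\le\rho\,\E_\theta y_{k-1}^2+1$, whence
$\E_\theta y_k^2\le\rho^ky_0^2+(1-\rho)^{-1}$. At most $(2+2\nu)nh+1$ of the
$V(u_k)$ are nonzero, so
\[
\sup_{|\theta|\le B}\E_\theta J\le
I_n:=\frac{(2+2\nu)nh+1+y_0^2}{(1-\rho)\,nh}\longrightarrow2+2\nu.
\]

The model \eqref{model} with $S=S_\theta$ makes sense for every real
$\theta$. Give $\theta$ the prior $\cN(0,B)$, and let $\E$ and $\Prob$ refer
to the joint law of $(\theta,y_1,\dots,y_n)$. Its density is proportional to
\[
\exp\Big(-\frac{\theta^2}{2B}-\frac12\sum_{k=1}^n(y_k-\theta v_k)^2\Big).
\]
Given the observations, $\theta$ is therefore normal with variance
$(J+1/B)^{-1}$. The mean of a normal law is its median, so every statistic
$T$ satisfies
\begin{equation}\label{bayes}
\E|T-\theta|\ge\sqrt{\frac2\pi}\;\E\,(J+1/B)^{-1/2}
\ge\sqrt{\frac2\pi}\,\frac{1-1/B}{\sqrt{I_n+1/B}}.
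\end{equation}
The last step uses Jensen's inequality under $\E_\theta$ for each
$|\theta|\le B$, and Chebyshev's bound $\Prob(|\theta|>B)\le1/B$.

Let $T$ be the point of $[-B,B]$ nearest to $\varphi_n\wt S_n$. If
$|\theta|\le B$, then $|T-\theta|\le\varphi_n|\wt S_n-S_\theta(z_0)|$.
Otherwise $|T-\theta|\le2|\theta|\le2\theta^4/B^3$. Since
$\E\theta^4=3B^2$,
\[
\E|T-\theta|\le
\sup_{|\theta|\le B}\varphi_n\E_\theta|\wt S_n-S_\theta(z_0)|+\frac6B.
\]
Compare this with \eqref{bayes} and let $n\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

Take $\nu=2B/K$. By \eqref{family}, for large $n$ every $S_\theta$ with
$|\theta|\le B$ belongs to $\cH_K$. The limit in the theorem is thus at
least $L(B,2B/K)$. This is positive for large $B$, because its first term
has order $B^{-1/2}$. \qed

\subsection{Proof of Theorem \ref{T3}}

Fix $B$ and $\nu$. We have $\Omega_h(S_\theta)=0$. Suppose that $\beta>1$,
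or that $\beta=1$ and $\delta\le\nu/(2B)$. By \eqref{family}, for large $n$
every $S_\theta$ with $|\theta|\le B$ belongs to $\cU_{\delta,n}$. As
$\tau\le1$, it follows that $r(\delta)\ge L(B,\nu)$. Both assertions follow,
since $L(B,\nu)\to1/\sqrt\pi$ as $B\to\infty$ and $\nu\to0$. \qed

\section{Upper bounds}

From now on $\E=\E_{S,p}$, $\|X\|_m=(\E|X|^m)^{1/m}$, $a=S(z_0)$,
$\tau=1-a^2$ and $Z\sim\cN(0,1)$. Estimates are asserted for $n\ge n_0$. The
number $n_0$ and the constants $C$ may depend on $K$, $Q$ and the other
fixed parameters, but not on $n$, $S\in\Theta_K$ or $p\in\cP$.

\begin{proposition}\label{upper}
Assume \eqref{kappa}. Let $Q$ be any function of bounded variation that
vanishes outside $[-2,2]$ and has $q=\int Q>0$. For $S\in\Theta_K$ put
\[
g(u)=S(z_0+hu)-a,\qquad
b=\frac{\varphi_n}{q}\int_{-2}^2Qg,\qquad
s=\frac1q\Big(\tau\int Q^2\Big)^{1/2}.
\]
Then for all $p\in\cP$,
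\begin{equation}\label{risk}
\Big|\,\varphi_n\E|\wh S_n-a|-\E|b+sZ|\,\Big|
\le C\Big(h^{1/3}+h^{2-\beta}+(1+|b|)\frac h{\kappa_n}\Big).
\end{equation}
\end{proposition}

The right side tends to zero uniformly on any class on which $b$ is bounded.

\begin{proof}
Write $G(f)=(nh)^{-1}\sum_{k=1}^nf(u_k)y_{k-1}^2$ and
$w_k=\tau Q(u_k)y_{k-1}/(q\varphi_n)$, and define
\[
M=\sum_{k=1}^nw_k\xi_k,\qquad
X=M+\frac{\tau\varphi_n}{q}\,G(Qg),\qquad
R=\frac\tau q\,G(Q).
\]
With $\lambda=\tau\kappa_n/q$, substituting \eqref{model} into \eqref{est}
gives
\begin{equation}\label{error}
\varphi_n(\wh S_n-a)=\frac XR\,\one_{\{R\ge\lambda\}}
-\varphi_n a\,\one_{\{R<\lambda\}}.
\end{equation}
Let $W=\sum_kw_k^2=(\tau/q)^2G(Q^2)$. Apply Lemma~\ref{squares} to $Q$, to
$Q^2$, and to $Qg$ (extended by zero), whose total variation is at most
$Ch$. This yields
\begin{equation}\label{three}
\|R-1\|_2\le Ch,\qquad \|W-s^2\|_2\le Ch,\qquad
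\|X-M-b\|_2\le Ch^{2-\beta}.
\end{equation}
The terms of $M$ are orthogonal, so $\E M^2=\E W\le C$ and
$\|X\|_2\le C+|b|$.

For large $n$ we have $\lambda\le1/2$. Checking the cases $R\ge\lambda$ and
$R<\lambda$ separately, we get
\[
\big|R^{-1}\one_{\{R\ge\lambda\}}-1\big|\le|R-1|/\lambda,\qquad
\one_{\{R<\lambda\}}\le4(R-1)^2.
\]
By \eqref{error}, the Cauchy--Schwarz inequality and \eqref{three},
\begin{align*}
\E\big|\varphi_n(\wh S_n-a)-X\big|
&\le\lambda^{-1}\|X\|_2\|R-1\|_2+4\varphi_n\|R-1\|_2^2\\
&\le C(1+|b|)\,h/\kappa_n+Ch^{2-\beta}.
\end{align*}
By \eqref{three} the same bound holds with $b+M$ in place of $X$. Finally,
at most $4nh+1$ of the $w_k$ are nonzero and $\|y_k\|_4\le C$, so
$\sum_k\E|w_k|^3\le C/\varphi_n\le Ch$. Lemma~\ref{normal} with $\Delta=Ch$
gives $\big|\E|b+M|-\E|b+sZ|\big|\le Ch^{1/3}$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

For $S\in\cH_K$ and $|u|\le1$ we have $|g(u)-\dot S(z_0)hu|\le Kh^\beta$. By
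\eqref{kernel}, $|b|\le Kq^{-1}\int|Q|$. Since $s$ is bounded too, the
theorem follows from \eqref{risk}. \qed

\subsection{Proof of Theorem \ref{T4}}

Fix $\delta$ and use \eqref{risk} with $K=1/\delta$. Here $q=2$,
$s^2=\tau/2$, and $|b|=\varphi_n|\Omega_h(S)|/2\le\delta/2$ on
$\cU_{\delta,n}$. Therefore
\[
\limsup_{n\to\infty}\ \sup_{S\in\cU_{\delta,n}}
\tau^{-1/2}(S)\,\varphi_n\cR_n(\wh S_n,S)
\le\E|\eta|+\frac{\delta}{2\sqrt\e}.
\]
Let $\delta\to0$. \qed

\subsection{Proof of Remark \ref{endpoint}}\label{sec:endpoint}

Let $\beta=1$ and $0<\delta<1$. Take $Q(u)=1$ for $|u|\le1-\delta$,
$Q(u)=1/2$ for $1-\delta<|u|\le1+\delta$, and $Q(u)=0$ elsewhere. Then $q=2$,
$\int Q^2=2-\delta$ and
\[
\int Qg=\Omega_h(S)+\frac12\int_{1-\delta}^1
\big([g(u+\delta)-g(u)]+[g(-u-\delta)-g(-u)]\big)\,du.
\]
For $S\in\cU_{\delta,n}$ each square bracket has modulus at most $h$, so
$|b|\le\delta$. Now $sZ/\sqrt\tau$ has the law of
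$\eta'=\sqrt{1-\delta/2}\;\eta$. The function $x\mapsto\E|x+\eta'|$ is even,
and its second derivative, which is twice the density of $\eta'$, is at most
$2$. So \eqref{risk} gives
\[
r(\delta)\le\sqrt{1-\delta/2}\;\E|\eta|+\delta^2/\e,
\]
which is less than $\E|\eta|$ for all small $\delta>0$. \qed

\section{Appendix}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\theequation}{A.\arabic{equation}}

We keep the conventions of Section~4. Let
$\cF_k=\sigma(\xi_1,\dots,\xi_k)$, and let $\TV(f)$ be the total variation
of $f$ on $\mathbb R$.

\begin{lemma}\label{squares}
For $S\in\Theta_K$ and $p\in\cP$ we have $\max_k\|y_k\|_4\le C$. Uniformly
over functions $f$ of bounded variation that vanish outside $[-2,2]$,
\[
\Big\|G(f)-\frac1\tau\int f\Big\|_2\le Ch\,\TV(f).
\]
\end{lemma}

\begin{proof}
The first claim follows from
$\|y_k\|_4\le(1-\e)\|y_{k-1}\|_4+(\sigma^*)^{1/4}$. For the second we may
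assume $\TV(f)=1$, so that $|f|\le1$. At most $4nh+1$ of the $f(u_k)$ are
nonzero. We bound the variance and the bias of $G(f)$ using
\begin{equation}\label{step}
\E(y_k^2\mid\cF_{k-1})=S^2(x_k)\,y_{k-1}^2+1.
\end{equation}

For $j<k$, \eqref{step} gives
$\Cov(y_j^2,y_k^2)=S^2(x_k)\Cov(y_j^2,y_{k-1}^2)$. Thus
$|\Cov(y_j^2,y_k^2)|\le C(1-\e)^{|k-j|}$ for all $j,k$, and
$\Var G(f)\le C/(nh)\le Ch^2$.

By \eqref{step} again, $e_k=\E y_k^2-1/\tau$ satisfies
$e_k=S^2(x_k)e_{k-1}+(S^2(x_k)-a^2)/\tau$, so
$|e_k|\le(1-\e)|e_{k-1}|+C|x_k-z_0|$. If $|u_k|\le2$, then $k\ge nz_0/2$ for
large $n$, and iteration gives
\[
|e_{k-1}|\le C(1-\e)^{k-1}
+C\sum_{j\ge1}(1-\e)^{j-1}\Big(2h+\frac jn\Big)\le Ch.
\]
So $\tau\,\E G(f)$ is within $Ch$ of $(nh)^{-1}\sum_kf(u_k)$. This is a
Riemann sum of mesh $1/(nh)$, and it differs from $\int f$ by at most
$\TV(f)/(nh)\le h$.
\end{proof}

\begin{lemma}\label{normal}
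Let $p\in\cP$ and let each $w_k$ be $\cF_{k-1}$-measurable. Put
$M=\sum_{k=1}^nw_k\xi_k$ and $W=\sum_{k=1}^nw_k^2$. Suppose that $s\ge0$ and
$0<\Delta\le1$ satisfy
\[
\E|W-s^2|+\sum_{k=1}^n\E|w_k|^3\le\Delta.
\]
Then $\big|\E|b+M|-\E|b+sZ|\big|\le C\Delta^{1/3}$ for every real $b$, where
$C$ depends only on $\sigma^*$.
\end{lemma}

\begin{proof}
Let $M_k$ and $W_k$ be the partial sums of $M$ and $W$. For $t>0$ set
\[
D_k=\exp\Big(itM_k-\frac{t^2}2(s^2-W_k)^+\Big),\qquad
\gamma_k=(W_k-s^2)^+-(W_{k-1}-s^2)^+.
\]
Then $|D_k|\le1$, $\gamma_k\ge0$, and
$w_k^2+(s^2-W_k)^+=(s^2-W_{k-1})^++\gamma_k$. The variables $\xi_k$ and $Z$
share their first two moments, so Taylor's formula gives
$|\E e^{ix\xi_k}-e^{-x^2/2}|\le C|x|^3$ for all real $x$. Since $w_k$ and
$W_k$ are $\cF_{k-1}$-measurable,
\[
\big|\E(D_k\mid\cF_{k-1})-D_{k-1}e^{-t^2\gamma_k/2}\big|\le Ct^3|w_k|^3.
\]
Hence $|\E D_k-\E D_{k-1}|\le Ct^3\E|w_k|^3+t^2\E\gamma_k/2$. Sum over $k$,
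and use $\sum_k\gamma_k=(W-s^2)^+$ and $|D_n-e^{itM}|\le t^2(s^2-W)^+/2$.
The result is
\[
\big|\E e^{itM}-e^{-s^2t^2/2}\big|\le C\Delta\,(t^2+t^3).
\]
The left side is also at most $2$. The identity
$|x|=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}dt$ and Tonelli's theorem now
give, with $t_0=\Delta^{-1/3}$,
\[
\big|\E|b+M|-\E|b+sZ|\big|
\le C\Delta\int_0^{t_0}(1+t)\,dt+\int_{t_0}^\infty\frac{2\,dt}{t^2}
\le C\Delta^{1/3}.\qedhere
\]
\end{proof}

\end{document}
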